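# From Error Envelopes to Inexact Acceleration: A Short Proof for the Extra-gradient Method under Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust aggregation in distributed learning produces gradients with both an absolute and a relative error. Gaucher, Dieuleveut and Hendrikx proved that an accelerated extra-gradient method withstands these errors and reaches the optimal asymptotic error, with or without a proxy loss. We give a short proof of their theorem, for the same algorithm, parameters and hypotheses, and with explicit constants. We first replace the oracle model by a single Lipschitz bound on the error. Each of the three lines of the algorithm then gives one inequality, and their sum is the Lyapunov decrease. The same argument shows that acceleration tolerates more Byzantine clients than the original worst-case bounds allow.

## 1 Introduction

A server that trains a model with untrusted clients cannot compute the gradient of the honest loss. It can only estimate it, with an error that an adversary controls and that grows away from the optimum. Since each estimate costs a communication round, one wants to know whether accelerated methods survive such errors.

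Gaucher, Dieuleveut and Hendrikx [GDH26] answer this question in their main result, Theorem 4.1. It concerns the extra-gradient method of [KBB+22], run on a $\mu$-strongly convex loss with squared gradient error at most $\zeta^2+\alpha\|\nabla\mathcal L_{\mathcal H}(x)\|^2$. The method converges linearly to an error $O(\zeta^2/\mu)$. The rate is accelerated for $\alpha$ up to order $\kappa^{-1/2}$, where $\kappa$ is the condition number. The theorem also covers servers that hold a proxy of the loss and solve their subproblems approximately.

The original proof carries every error term through the exact-gradient computation of [KBB+22], and its running inequality grows to about a dozen terms. We show that most of these terms need never be created.

### Contributions and outline

**Reduction to an error envelope.** In Section 2 we observe that the hypothesis linking $\alpha$ to the smoothness constants makes the error bound a Lipschitz function of the query point. One number then controls both oracle calls of an iteration.

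**A three-inequality proof.** Section 3 states the theorem and the one-step lemma behind it. The lemma involves neither $\zeta$, nor $\alpha$, nor the smoothness of the loss. The complete proof is in Appendix A. It uses only strong convexity, the triangle inequality and Jensen's inequality.

**Byzantine setting.** As a by-product, Section 3.3 applies the lemma to a second envelope and improves two breakdown points of [GDH26]. This part is not needed for the main theorem.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm. A function, convex or not, is *$L$-smooth* if its gradient is $L$-Lipschitz, as in [GDH26, Appendix C]. Our iterates $y^k$ and $z^k$ are called $x_g^k$ and $x_f^k$ there.

## 2 Setting and Reduction

### 2.1 Inexact Optimization with a Proxy

We minimize a differentiable, $\mu$-strongly convex loss $\mathcal L_{\mathcal H}:\mathbb R^d\to\mathbb R$ with minimizer $x^*$. The server knows a proxy $\hat{\mathcal L}$, possibly zero. We set
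$$
h:=\mathcal L_{\mathcal H}-\mathcal L_{\mathcal H}(x^*),\qquad p:=\mathcal L_{\mathcal H}-\hat{\mathcal L},
$$
and assume throughout that $p$ is $\Delta$-smooth, with $\Delta>0$. When $\mathcal L_{\mathcal H}$ is $L$-smooth, we write $\kappa=L/\mu$.

**Definition 2.1** ($(\zeta^2,\alpha)$-inexact oracle, [GDH26]). An oracle $\tilde\nabla\mathcal L_{\mathcal H}$ is $(\zeta^2,\alpha)$-inexact if all its answers satisfy
$$
\|\tilde\nabla\mathcal L_{\mathcal H}(x)-\nabla h(x)\|^2\le\zeta^2+\alpha\|\nabla h(x)\|^2 .
$$

### 2.2 Reduction to an Error Envelope

**Definition 2.2** (Envelope). An *envelope* of an oracle is a $\frac\Delta2$-Lipschitz function $\delta:\mathbb R^d\to\mathbb R_+$ such that all answers satisfy
$$
\|\tilde\nabla\mathcal L_{\mathcal H}(x)-\nabla h(x)\|\le\delta(x).
$$

**Lemma 2.3.** *If $\mathcal L_{\mathcal H}$ is $L$-smooth and $\alpha\le\Delta^2/(4L^2)$, then every $(\zeta^2,\alpha)$-inexact oracle has the envelope $\delta(x)=(\zeta^2+\alpha\|\nabla h(x)\|^2)^{1/2}$.*

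Indeed, $\delta(x)$ is the norm of the vector $(\zeta,\sqrt\alpha\,\nabla h(x))\in\mathbb R^{d+1}$, which is Lipschitz in $x$ with constant $\sqrt\alpha L\le\Delta/2$.

### 2.3 Earlier Analyses

| Work | Method | Proxy | Gradient error |
|---|---|---|---|
| [KBB+22] | Algorithm 1 | yes | none |
| [JRS24] | accelerated stabilized proximal point | yes | none |
| [VTG26], [TPKO26] | other accelerated gradient schemes | no | absolute and relative |
| [GDH26], this paper | Algorithm 1 | yes | absolute and relative |

*Table 1: Scope of related analyses for strongly convex losses.*

**Exact gradients.** Algorithm 1 belongs to the family of hybrid proximal extra-gradient methods [SS99, MS13]; see [BTB21] for the strongly convex case. We borrow three standard ingredients from this literature, all of which appear in [KBB+22, GDH26]:

- a Lyapunov function made of a function gap and a squared distance;
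- the combination of two convexity inequalities at the new iterate;
- the fact that an approximate proximal step is correlated with the gradient at its endpoint.

**Inexact gradients.** Paying for a gradient error with part of the strong convexity is an idea from [DGN13], also used in [GDH26]. More recently, [VTG26] and [TPKO26] obtained the threshold $\alpha\lesssim\kappa^{-1/2}$ for other methods (their $\alpha$ is the square root of ours), and the latter gives rates for all $\alpha<1$. Nesterov's scheme with inexact gradients is also analyzed in [LDT+26, Lemma F.4]. These results have no proxy and do not imply Theorem 3.1 below. To our knowledge, its only previous proof is the original one.

## 3 Convergence of the Accelerated Extra-gradient Method

### 3.1 General Result

> **Algorithm 1** (accelerated inexact extra-gradient, [KBB+22, GDH26])
>
> **Input:** $x^0=z^0\in\mathbb R^d$, $\tau\in(0,1)$ and $\eta,\theta,\gamma>0$. For $k=0,\dots,K-1$:
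>
> 1. $y^k=\tau x^k+(1-\tau)z^k$
> 2. $z^{k+1}\approx\arg\min_u\Big[\phi^k(u):=\langle\tilde\nabla\mathcal L_{\mathcal H}(y^k)-\nabla\hat{\mathcal L}(y^k),u-y^k\rangle+\frac1{2\theta}\|u-y^k\|^2+\hat{\mathcal L}(u)\Big]$
> 3. $x^{k+1}=x^k+\eta\gamma(z^{k+1}-x^k)-\eta\tilde\nabla\mathcal L_{\mathcal H}(z^{k+1})$

As in [GDH26], we always run it with
$$
\gamma=\mu,\qquad \theta=\frac1{2\sqrt2\,\Delta},\qquad \|\nabla\phi^k(z^{k+1})\|^2\le\frac1{8\theta^2}\|z^{k+1}-y^k\|^2. \tag{1}
$$

**Theorem 3.1** ([GDH26, Theorem 4.1], with explicit constants). *Let $\mathcal L_{\mathcal H}$ be $\mu$-strongly convex and $L$-smooth, let $\mathcal L_{\mathcal H}-\hat{\mathcal L}$ be $\Delta$-smooth, and let the oracle be $(\zeta^2,\alpha)$-inexact with $\alpha\le\min\big(\frac{\Delta^2}{4L^2},\frac1{16}\big)$. Run Algorithm 1 with (1) and*
$$
\eta=\min\Big(\frac1{2\mu},\frac\theta{24\tau}\Big),\qquad \tau=\min\Big(\frac{\theta\mu}{16\alpha},\sqrt{\frac{\theta\mu}{48}}\Big).
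$$
*Then, for all $K\ge0$,*
$$
\mathcal L_{\mathcal H}(z^K)-\mathcal L_{\mathcal H}(x^*)\le136\,(1-\rho)^KR+580\,\frac{\zeta^2}\mu,
$$
*where*
$$
\rho=\frac1{182}\min\Big(\sqrt{\frac\mu\Delta},\frac\mu{\alpha\Delta}\Big),\qquad R=\tau^2\Delta\|x^0-x^*\|^2+\mathcal L_{\mathcal H}(x^0)-\mathcal L_{\mathcal H}(x^*).
$$

We read $1/\alpha$ as $+\infty$ when $\alpha=0$. The requirement $\tau<1$ is part of the algorithm, here as in [GDH26], and holds whenever $\Delta\ge\mu/135$. We have not optimized the constants.

The theorem follows by inserting Lemma 2.3 into the next statement.

**Lemma 3.2** (One step). *Let the oracle have an envelope $\delta$. Run Algorithm 1 with (1), $\lambda:=\eta\mu\le\frac12$ and $\tau\eta\le\frac\theta4$. Define*
$$
V_k:=h(z^k)+w\|x^k-x^*\|^2,\qquad w:=\frac\tau{\eta(2+\lambda)},\qquad r:=\min\Big(\tau,\frac\lambda2\Big).
$$
*Then*
$$
V_{k+1}\le(1-r)V_k+\Big(\frac\tau\mu+3\theta\Big)\delta(z^{k+1})^2-\frac\theta4\|\nabla h(z^{k+1})\|^2. \tag{2}
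$$

Both features of the theorem can be read from (2). The error has a weight of order $\tau/\mu$ and the contraction is of order $\tau$, so the asymptotic error is of order $\zeta^2/\mu$. The last term absorbs the relative error when $\alpha\tau/\mu\lesssim\theta$, which for $\Delta=L$ and $\tau\approx\kappa^{-1/2}$ means $\alpha\lesssim\kappa^{-1/2}$.

**Comparison with the original proof.** Two changes remove most of the work of [GDH26, Appendix C.3].

1. *One error level.* The original proof invokes the oracle inequality three times, at two different points. It carries the resulting terms to the end, together with the subproblem residual, the step length and $\|\nabla h(y^k)\|^2$. With an envelope, the residual and the step length are eliminated as soon as they appear, and $\|\nabla h(y^k)\|^2$ never appears.

2. *The error as one more point in an average.* The original proof expands line 3 by polarization. This creates the terms $\|x^{k+1}-x^k\|^2$ and $\|z^{k+1}-x^k\|^2$, a squared inexact gradient, and a cross term that needs Young's inequality with a free parameter. We write $x^{k+1}$ as a sum of three vectors, one of which is the error, and apply Jensen's inequality once. None of those four terms arises.

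### 3.2 The Case Without a Proxy

For $\hat{\mathcal L}=0$ and $\Delta=L$, line 2 is solved exactly by $z^{k+1}=y^k-\theta\tilde\nabla\mathcal L_{\mathcal H}(y^k)$. If $\alpha\le\min(\frac1{16},\kappa^{-1/2})$, Theorem 3.1 gives $\rho=1/(182\sqrt\kappa)$. An error $O(\zeta^2/\mu+\varepsilon)$ is therefore reached in $O(\sqrt\kappa\log(R/\varepsilon))$ iterations, which is [GDH26, Corollary 4.2].

### 3.3 Consequences in the Byzantine Setting

Let $\mathcal L_{\mathcal H}$ be the average of the losses $(\mathcal L_i)_{i\in\mathcal H}$ of $n-f$ honest clients out of $n$. Aggregating the $n$ reported gradients with an $(f,\nu)$-robust rule [AFG+23] gives, by the definition of such rules, an oracle with error at most $\sqrt\nu\,\sigma(x)$, where
$$
\sigma(x)^2:=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(x)-\nabla\mathcal L_{\mathcal H}(x)\|^2.
$$
In [GDH26], $\sigma^2$ is then bounded in terms of $\|\nabla h\|^2$. Lemma 3.2 lets us take $\sqrt\nu\,\sigma$ itself as the envelope.

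**Corollary 3.3** (Byzantine-resilient acceleration). *Let $\mathcal L_{\mathcal H}$ be $\mu$-strongly convex, and consider either of the following settings.*

- *(a) Every honest $\mathcal L_i$ is convex and $L$-smooth. Set $\hat{\mathcal L}=0$, $\Delta=L$ and $M=\kappa$.*
- *(b) Every honest $\mathcal L_i-\mathcal L_{\mathcal H}$ is $\Delta$-smooth, with $\Delta\ge\mu$. Let $\hat{\mathcal L}$ be one honest loss, and set $M=\Delta^2/\mu^2$.*

*If $\nu M\le\frac1{56}$, then Algorithm 1 with (1), $\tau=\sqrt{\theta\mu/8}$ and $\eta=2\tau/\mu$ satisfies*
$$
h(z^K)\le\frac32\Big(1-\frac\tau2\Big)^Kh(x^0)+28\,\frac{\nu\,\sigma(x^*)^2}\mu .
$$

The proof is in Appendix B. For rules with $\nu=O(f/n)$, acceleration thus tolerates a Byzantine fraction of order $1/\kappa$ in setting (a) and $\mu^2/\Delta^2$ in setting (b). The corresponding worst-case guarantees of [GDH26] are $\kappa^{-3/2}$ (their Table 2) and $\kappa^{-2}$ (their Corollary 4.4). The new fractions match those they obtain without acceleration.

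The closest earlier result is [JLST21]. It achieves acceleration under errors proportional to the distance to the optimum, using restarts and no proxy.

## 4 Conclusion

Once the oracle error is described by a Lipschitz envelope, the analysis of the accelerated extra-gradient method takes one inequality per line of the algorithm. The specific error model enters only at the end. One envelope gives the theorem of [GDH26], and another gives better breakdown points.

## A Convergence of Algorithm 1

### A.1 A Standard Tool

For vectors $a_j$ and weights $c_j>0$, Jensen's inequality for $\|\cdot\|^2$ at the points $a_j/c_j$ reads
$$
\frac{\|\sum_ja_j\|^2}{\sum_jc_j}\le\sum_j\frac{\|a_j\|^2}{c_j}. \tag{3}
$$

### A.2 Proof of Lemma 3.2

Translate so that $x^*=0$. Write $x,y,z$ for $x^k,y^k,z^k$, and $x_+,z_+$ for $x^{k+1},z^{k+1}$. Let
$$
g:=\nabla h(z_+),\qquad s:=y-z_+,\qquad \delta_+:=\delta(z_+).
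$$
By Definition 2.2, the oracle errors $e_z$ at $z_+$ and $e_y$ at $y$ satisfy $\|e_z\|\le\delta_+$ and $\|e_y\|\le\delta_++\frac\Delta2\|s\|$.

**Line 1.** Strong convexity gives
$$
h(z)\ge h(z_+)+\langle g,z-z_+\rangle,\qquad 0=h(0)\ge h(z_+)-\langle g,z_+\rangle+\tfrac\mu2\|z_+\|^2.
$$
Average these with weights $1-\tau$ and $\tau$. Since $(1-\tau)z-z_+=s-\tau x$, we get
$$
h(z_+)\le(1-\tau)h(z)-\langle g,s\rangle+\tau\langle g,x\rangle-\tfrac{\tau\mu}2\|z_+\|^2. \tag{4}
$$

**Line 2.** Differentiating $\phi^k$ gives
$$
g-s/\theta=\nabla\phi^k(z_+)+\big(\nabla p(z_+)-\nabla p(y)\big)-e_y.
$$
Recall that $\theta^{-2}=8\Delta^2$. By (1) and the smoothness of $p$, each of the first two terms on the right has norm at most $\Delta\|s\|$. Hence, by (3) with weights $\frac45$ and $\frac15$,
$$
\|g-s/\theta\|^2\le\big(\tfrac52\Delta\|s\|+\delta_+\big)^2\le\tfrac{125}{16}\Delta^2\|s\|^2+5\delta_+^2\le\|s/\theta\|^2+6\delta_+^2 .
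$$
Expanding the left side cancels $\|s/\theta\|^2$ and leaves
$$
0\le\langle g,s\rangle-\tfrac\theta2\|g\|^2+3\theta\delta_+^2. \tag{5}
$$

**Line 3.** Apply (3) to $x_+=\big((1-\lambda)x-\eta g\big)+\lambda z_+-\eta e_z$, with weights $1-\lambda$, $\lambda$ and $\lambda/2$:
$$
\frac{\|x_+\|^2}{1+\lambda/2}\le(1-\lambda)\|x\|^2-2\eta\langle g,x\rangle+\frac{\eta^2\|g\|^2}{1-\lambda}+\lambda\|z_+\|^2+\frac{2\eta^2\delta_+^2}\lambda .
$$
Multiply by $\frac\tau{2\eta}=(1+\frac\lambda2)w$. Since $(1-\lambda)(1+\frac\lambda2)\le1-\frac\lambda2$ and $\frac{\tau\eta}{2(1-\lambda)}\le\tau\eta\le\frac\theta4$, we get
$$
w\|x_+\|^2\le\big(1-\tfrac\lambda2\big)w\|x\|^2-\tau\langle g,x\rangle+\tfrac\theta4\|g\|^2+\tfrac{\tau\mu}2\|z_+\|^2+\tfrac\tau\mu\delta_+^2. \tag{6}
$$

Add (4), (5) and (6). The inner products and the terms in $\|z_+\|^2$ cancel, and (2) follows. ∎

### A.3 Proof of Theorem 3.1

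The parameters satisfy $\eta\mu\le\frac12$ and $\tau\eta\le\frac\theta{24}$, so Lemma 3.2 applies with the envelope of Lemma 2.3. Since $(\frac\tau\mu+3\theta)\alpha\le\frac\theta{16}+\frac{3\theta}{16}=\frac\theta4$, the last term of (2) absorbs the relative error. Thus $V_{k+1}\le(1-r)V_k+(\frac\tau\mu+3\theta)\zeta^2$, and
$$
h(z^K)\le V_K\le(1-r)^KV_0+\frac{\tau+3\theta\mu}r\cdot\frac{\zeta^2}\mu .
$$

It remains to read off the constants. We have $\theta\mu\le48\tau$, because $\theta\mu$ equals either $16\alpha\tau$ or $48\tau^2$.

- *Rate.* As $\tau^2\le\frac{\theta\mu}{48}$, we have $r=\min(\tau,\frac14,\frac{\theta\mu}{48\tau})\ge\frac\tau4$. Substituting $\theta$ in $\tau$ and using $128\sqrt2<182$ gives $\frac\tau4\ge\rho$.
- *Asymptotic error.* We have $(\tau+3\theta\mu)/r\le145\tau/r\le580$.
- *Initial value.* We have $w\le\frac\tau{2\eta}=\max(\tau\mu,\frac{12\tau^2}\theta)\le\frac{48\tau^2}\theta\le136\,\tau^2\Delta$, so $V_0\le136R$. ∎

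## B Proof of Corollary 3.3

Let $v(x):=(\nabla\mathcal L_i(x)-\nabla\mathcal L_{\mathcal H}(x))_{i\in\mathcal H}$, and let $|\cdot|$ be the root-mean-square norm over $\mathcal H$, so that $\sigma=|v|$. We claim that, in both settings,
$$
|v(x)-v(x')|\le\Delta\|x-x'\|,\qquad |v(x)-v(x^*)|^2\le2M\mu\,h(x). \tag{7}
$$

In setting (b), the first bound follows from the assumption. The second then follows from $\|x-x^*\|^2\le2h(x)/\mu$.

In setting (a), centering does not increase a mean square, so
$$
|v(x)-v(x')|^2\le\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(x)-\nabla\mathcal L_i(x')\|^2 .
$$
Smoothness gives the first bound. For the second, a convex $L$-smooth function satisfies [Nes18, Theorem 2.1.5]
$$
\|\nabla\mathcal L_i(x)-\nabla\mathcal L_i(x^*)\|^2\le2L\big(\mathcal L_i(x)-\mathcal L_i(x^*)-\langle\nabla\mathcal L_i(x^*),x-x^*\rangle\big),
$$
and the right side averages to $2Lh(x)$. This proves (7).

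Since $M\ge1$, we have $\nu\le\frac14$. By (7), $\delta:=\sqrt\nu\,\sigma$ is therefore an envelope, and
$$
\delta(x)^2\le2\nu\sigma(x^*)^2+4\nu M\mu\,h(x)\le2\nu\sigma(x^*)^2+\tfrac\mu{14}h(x).
$$
Since $\Delta\ge\mu$, we have $\tau\le\frac14$. Hence $\lambda=2\tau\le\frac12$ and $\tau\eta=\frac\theta4$, and Lemma 3.2 applies with $r=\tau$. Moreover $\theta\mu=8\tau^2\le2\tau$, so $\frac\tau\mu+3\theta\le\frac{7\tau}\mu$.

Set $A:=28\nu\sigma(x^*)^2/\mu$. Using $h(z^{k+1})\le V_{k+1}$ in (2) gives
$$
V_{k+1}\le(1-\tau)V_k+\tfrac\tau2V_{k+1}+\tfrac\tau2A .
$$
Equivalently, $V_{k+1}-A\le q\,(V_k-A)$ with $q:=\frac{1-\tau}{1-\tau/2}\le1-\frac\tau2$. Therefore $h(z^K)\le V_K\le(1-\frac\tau2)^KV_0+A$. Finally, $w\le\frac\tau{2\eta}=\frac\mu4$ and strong convexity give $V_0\le\frac32h(x^0)$. ∎
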